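# Exponential Lower Bounds for Koopman Linearization of Bilinear Systems, Sharp for Hurwitz Drift and Smooth Liftings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lie bracket conditions restrict which control-affine systems can be lifted to a linear system with the same inputs, but they do not say how many observables are needed. We show that this number can be exponential even for bilinear systems, whose drift needs no lifting at all. For each $r\ge2$, we construct a globally Koopman linearizable bilinear system with $n=3r+1$ states and $r-1$ inputs, for which every continuous injective lifting near the origin has dimension greater than $3^r$. A single-input variant with Hurwitz drift obeys the same bound for $C^\infty$ liftings. Conversely, for bilinear systems with Hurwitz drift, a strengthening of Deka's bracket conditions is necessary and sufficient, and yields a global polynomial lifting of dimension at most $28\cdot3^{n/3}$. The worst-case dimension of $C^\infty$ liftings in this class is therefore of exact order $3^{n/3}$. A planar example shows that the strengthened conditions are not sufficient for arbitrary linear drift.

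## I. Introduction

Koopman liftings replace a nonlinear control system by a linear one, to which tools such as linear MPC can be applied [1]. The cost of these tools grows with the dimension of the lifted state. An existence theorem is therefore most useful when it comes with a bound on that dimension.

Existence has received considerable attention. Deka [2] proved that Koopman linearizability near an equilibrium forces the fields $\operatorname{ad}_f^jg_i$ to commute and to span a distribution of constant rank. These conditions give a linearization on an invariant manifold whose dimension equals that rank. When the rank is full, they give a linearization on an open set, with no additional observables. Lifting thus matters only when the rank is deficient, and in that case [2] gives neither a sufficient condition on an open set nor a bound on the dimension.

The examples in [2] also show that a liftable drift does not guarantee a liftable control system. In those examples the bracket conditions fail. One might hope that, once they hold, a lifting of the drift extends to the controlled system at modest cost. Bilinear systems are the natural test of this hope. Their drift is linear, and they are affine for every constant input. They are also the main alternative to linear models in Koopman-based control [3], [4].

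### A. Contributions

- We construct globally Koopman linearizable bilinear systems with $3r+1$ states that need more than $3^r$ observables. With $r-1$ inputs, this holds for all continuous injective liftings on any neighborhood of the origin (Theorem 1).
- With a single input, we obtain the same bound for $C^\infty$ liftings of a system with Hurwitz drift, and for $C^2$ liftings of a system with $6r+2$ states (Theorem 2).
- For bilinear systems with Hurwitz drift, we close the gap between necessity and sufficiency in [2]. The resulting lifting is global and polynomial, and has dimension at most $28\cdot3^{n/3}$ (Theorem 3). For $C^\infty$ liftings in this class, our two bounds match up to a constant factor (Corollary 1).
- We deduce the optimal cost of converting an exact Hurwitz bilinear Koopman model into a smooth linear one. We also show that a diagonalizable linear drift incurs no cost locally (Section IV).

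### B. Related work

Liftings whose span contains the state coordinates are studied in [5] for discrete time and in [6] for continuous time. That requirement forces the control vector fields to be constant [6], which excludes every bilinear system that is not already linear. As in [2], we allow nonlinear recovery of the state. Super-linearization of polynomial systems, and the least number of observables it requires, are treated in [7], [8], again with the state included. Lie-algebraic conditions for bilinear embeddings appear in [9].

For autonomous sinks, the Poincaré–Dulac normal form [10] gives a finite lifting by resonant monomials, whose number depends on the spectrum. Our upper bound depends only on $n$. It is also familiar that triangular nonlinear drifts, such as $\dot x_{i+1}=x_i^2$, have solutions of exponentially large degree in time. In our examples the drift is linear, and the growth comes from its interaction with the inputs. We know of no published exponential separation between exact bilinear and exact linear Koopman models.

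Several of our tools are standard. The coordinates in Theorem 3 come from the slice construction for commuting locally nilpotent derivations [11], and Lemma 1 uses initial monomials [12]. The base $3^{1/3}$ arises, as in [13], from maximizing a product of integers with a given sum. Counting the oscillations of an iterated map is the method behind depth separation for neural networks [14].

Section II states the problem and two preliminary facts. Section III proves the lower and upper bounds, and Section IV applies them to bilinear Koopman models. Section V gives examples, and Section VI concludes.

**Notation.** We write $[v,w]=\nabla v\cdot w-\nabla w\cdot v$ and $\operatorname{ad}_fg=[f,g]$. A dot denotes a time derivative, and a prime denotes the derivative of a polynomial in its argument $s$. The $i$-th iterate of a map $T$ is $T^{\circ i}$. A matrix is Hurwitz if all its eigenvalues have negative real part.

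## II. Preliminaries

Consider a smooth control-affine system

$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x\in\mathbb R^n,\quad f(0)=0.\tag{1}$$

It is *bilinear* if $f(x)=Fx$ and $g_i(x)=G_ix+h_i$, with constant matrices $F,G_i$ and constant vectors $h_i$.

**Definition 1 (Koopman linearizability).** A *linear model* of dimension $N$ on an open set $U$ is a continuous map $\Phi:U\to\mathbb R^N$, together with matrices $A$ and $B$, such that $z=\Phi(x)$ satisfies

$$\dot z=Az+Bu$$

along every trajectory in $U$ with continuous input. For $k\ge2$, it is a $C^k$ *Koopman transformation*, or $C^k$ *lifting*, if $\Phi$ is a $C^k$ embedding. Following [2], we call (1) *Koopman linearizable* if it has a $C^2$ Koopman transformation near the origin.

**Problem 1.** How large can the least dimension of a Koopman transformation be, for a Koopman linearizable bilinear system with $n$ states?

The relevant object is the following space of germs at the origin, where the span has *constant* coefficients:

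$$V=\operatorname{span}_{\mathbb R}\{\operatorname{ad}_f^jg_i:\ 1\le i\le m,\ j\ge0\}.$$

We consider two conditions.

- **(C1)** The only element of $V$ that vanishes at the origin is the zero field.
- **(C2)** Any two elements of $V$ commute.

Condition (C2) is the commutativity condition of [2]. Condition (C1) implies the constant-rank condition of [2] near the origin, and Example 2 shows that it is strictly stronger. For a bilinear system, $V$ consists of affine fields, so both conditions are finite matrix computations.

**Proposition 1 (Necessity).** *If $\Phi$ is a $C^2$ Koopman transformation near the origin, then $\nabla\Phi\cdot v$ is constant for every $v\in V$, and (C1) and (C2) hold.*

*Proof.* We follow the proof of [2, Theorem 1]. The map $\Phi$ relates $f$ to $Az$, and $g_i$ to the $i$-th column $b_i$ of $B$. Brackets of related fields are related, so $\nabla\Phi\cdot\operatorname{ad}_f^jg_i=A^jb_i$. Thus every element of $V$ is related to a constant field. Constant fields commute, and vanish everywhere if they vanish at one point. Since $\nabla\Phi$ is injective, both properties pass to $V$. ∎

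Suppose that (C1) and (C2) hold, and put $C=\{v(0):v\in V\}$. For $\tau\in C$, let $v_\tau$ be the unique element of $V$ with $v_\tau(0)=\tau$. Write $\tau*x$ for its time-one flow from $x$. By (C2),

$$\tau*(\tilde\tau*x)=(\tau+\tilde\tau)*x.$$

This identity and the next hold for small arguments in general, and globally for bilinear systems.

**Proposition 2 (Equivariance).** *Assume (C1) and (C2), and let $X$ be a matrix with $[Xx,V]\subseteq V$. Then $XC\subseteq C$, $[Xx,v_\tau]=v_{X\tau}$, and*

$$e^{tX}(\tau*x)=(e^{tX}\tau)*(e^{tX}x).\tag{2}$$

*Proof.* The field $[Xx,v_\tau]$ belongs to $V$ and has the value $X\tau$ at the origin. This proves the first two claims. They imply that $e^{-tX}v_{e^{tX}\tau}(e^{tX}x)$ has zero derivative in $t$. Hence $e^{tX}$ carries $v_\tau$ to $v_{e^{tX}\tau}$ and conjugates their flows. ∎

## III. Main results

We first describe the systems behind the lower bounds. Fix $r\ge2$. The state is a list of $r$ polynomials with a common cubic coefficient,

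$$P_i(s)=cs^3+x_{i2}s^2+x_{i1}s+x_{i0},\qquad 1\le i\le r,$$

so that $n=3r+1$. Put $\mu_i=(3^i-1)/2$, and note that $\mu_0=0$ and $\mu_i=3\mu_{i-1}+1$. For a parameter $\kappa$, define the system $\Sigma_r(\kappa)$ by

$$\dot P_i=(u_{i-1}+\kappa\mu_{i-1}s)P_i'-\kappa\mu_iP_i-u_i,\qquad 1\le i\le r.\tag{3}$$

Its inputs are $u_1,\dots,u_{r-1}$, with the conventions $u_0=1$ and $u_r=0$. The cubic terms of (3) give $\dot c=-\kappa c$ for every $i$, so the equations are consistent. The system is bilinear, with an equilibrium at the origin.

For $\kappa=0$, the input $u_i$ shifts the value of $P_i$ and the argument of $P_{i+1}$ in opposite directions. These shifts cancel in the composition $P_r\circ\dots\circ P_1$, while the drift translates its argument. This suggests the following lifting.

**Proposition 3 (Lifting by composition).** *For real $\kappa$, the system $\Sigma_r(\kappa)$ has a polynomial Koopman transformation on $\mathbb R^n$ of dimension $3^{r+1}+n-3$.*

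*Proof.* Let $Q_0(s)=s$ and $Q_i=P_i\circ Q_{i-1}$. For $j=0,1,2$, let $Q_{ij}=P_i^{(j)}\circ Q_{i-1}$, so that $Q_{i0}=Q_i$. Differentiating (3) $j$ times in $s$ gives

$$\dot P_i^{(j)}=(u_{i-1}+\kappa\mu_{i-1}s)P_i^{(j+1)}-\kappa(\mu_i-j\mu_{i-1})P_i^{(j)}-\delta_{j0}u_i .$$

Suppose that $\dot Q_{i-1}=Q_{i-1}'-\kappa\mu_{i-1}Q_{i-1}-u_{i-1}$, which is true for $i=1$. The chain rule then yields

$$\dot Q_{ij}=Q_{ij}'-\kappa(\mu_i-j\mu_{i-1})Q_{ij}-\delta_{j0}u_i.\tag{4}$$

The case $j=0$ continues the induction, so (4) holds for all $i$.

Let $\Phi$ consist of $c$ and the coefficients of all the $Q_{ij}$. By (4), it is a linear model. Since $\deg Q_{ij}\le(3-j)3^{i-1}$, its dimension is

$$1+\sum_{i=1}^r(6\cdot3^{i-1}+3)=3^{r+1}+n-3.$$

Taylor's formula at the point $Q_{i-1}(0)$ recovers $P_i$ from $c$ and the numbers $Q_{ij}(0)$. Thus $\Phi$ has a polynomial left inverse and is an embedding. ∎

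No other choice of observables saves more than a constant factor.

**Theorem 1 (Lower bound for continuous liftings).** *Every injective linear model of $\Sigma_r(0)$ on a neighborhood of the origin has dimension $N>3^r$.*

*Proof.* Let $(\Phi,A,B)$ be such a model on a ball $U$ centered at the origin.

*Step 1: the model near the equilibria.* Let $e_i$ be the coordinate vector of $x_{i0}$, and let $E=\operatorname{span}\{e_1,\dots,e_r\}$. On $E$ all the $P_i$ are constant, and (3) reduces to $\dot x_{i0}=-u_i$. Taking $u=0$ shows that $A\Phi=0$ on $E\cap U$. Applying a small constant input $\theta\in\mathbb R^{r-1}$ for unit time then gives

$$\Phi\Big(-\sum_{i<r}\theta_ie_i\Big)=\Phi(0)+B\theta.\tag{5}$$

Hence $AB=0$, and $B$ is injective. Every lifted trajectory therefore has the form

$$z(t)=e^{tA}z(0)+B\int_0^tu.$$

Let $\Pi$ be the projection onto $\ker A^N$ along $\operatorname{im}A^N$, followed by the quotient map modulo $\operatorname{im}B$. Then, for any input, $\Pi\Phi(x(t))$ is a polynomial in $t$ of degree less than $N$ while the trajectory stays in $U$.

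*Step 2: an oscillating trajectory.* Let $T(s)=s^3-3s$. Since $T(2\cos\alpha)=2\cos3\alpha$, the iterate $T^{\circ r}$ maps $[-2,2]$ onto itself and has $3^r$ distinct zeros there. Fix $\delta>0$ with $2\delta e_r\in U$. For small $\varepsilon>0$, put

$$\ell_i=\delta\,\varepsilon^{3^i-3^r}\quad(0\le i\le r),\qquad \bar P_i(s)=\ell_i\,T(s/\ell_{i-1})\quad(1\le i\le r).$$

All the $\bar P_i$ have the same cubic coefficient $c=\delta^{-2}\varepsilon^{2\cdot3^r}$. Define $\theta_i(t)=\ell_iT^{\circ i}(t/\ell_0)$ for $0\le i<r$, and $\theta_r=0$. Since $\theta_0(t)=t$, the polynomials

$$P_i(t;s)=\bar P_i\big(s+\theta_{i-1}(t)\big)-\theta_i(t),\qquad |t|\le2\ell_0,$$

form a trajectory $x^\varepsilon(t)$ of $\Sigma_r(0)$ with inputs $u_i=\dot\theta_i$. Along it,

$$x_{i0}=0\ \ (i<r),\qquad x_{r0}=\delta\,T^{\circ r}(t/\ell_0),\qquad x_{ij}=O\big(\ell_i/\ell_{i-1}^{\,j}\big)\ \ (j=1,2).$$

As $\varepsilon\to0$, we have $c\to0$, $\ell_i/\ell_{i-1}\to0$ and $\ell_{i-1}\to\infty$ for $1\le i\le r$. Thus

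$$x^\varepsilon(\ell_0\xi)\to\delta\,T^{\circ r}(\xi)\,e_r\qquad\text{uniformly for }\xi\in[-2,2].$$

In particular, the trajectory stays in $U$ for small $\varepsilon$.

*Step 3: counting zeros.* A pointwise limit of polynomials of degree less than $N$ is again such a polynomial. By Steps 1 and 2 and the continuity of $\Phi$,

$$p(\xi)=\Pi\big(\Phi(\delta\,T^{\circ r}(\xi)e_r)-\Phi(0)\big)$$

is a vector polynomial of degree less than $N$ on $[-2,2]$. It vanishes at the $3^r$ zeros of $T^{\circ r}$.

If $N\le3^r$, then $p\equiv0$. The vector $\Phi(\eta e_r)-\Phi(0)$ lies in $\ker A$, so for $|\eta|\le2\delta$ it must equal $B\theta(\eta)$ for some $\theta(\eta)$. Since $B$ is injective, $\theta(\eta)\to0$ as $\eta\to0$. For small $\eta\ne0$, equation (5) now gives

$$\Phi(\eta e_r)=\Phi\Big(-\sum_{i<r}\theta_i(\eta)e_i\Big).$$

This contradicts the injectivity of $\Phi$. ∎

**Remark 1.** The inputs in Step 2 tend to zero uniformly, and those in Step 1 can be arbitrarily small. The bound therefore holds even for models that are valid only for inputs of small amplitude.

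When $\kappa\ne0$, the drift distinguishes the input channels, and a single input can replace them.

**Theorem 2 (Lower bounds for a single input).** *In (3), set $u_1=\dots=u_{r-1}=u\in\mathbb R$.*

*(a) For $\kappa=1$, the resulting bilinear system has $3r+1$ states and Hurwitz drift. Every $C^\infty$ Koopman transformation near the origin has $N>3^r$.*

*(b) For $\kappa=\sqrt{-1}$, with complex coefficients in the $P_i$, the resulting bilinear system has $6r+2$ real states. Every $C^2$ Koopman transformation near the origin has $N>3^r$.*

*Both systems have global polynomial Koopman transformations.*

*Proof.* The last claim follows from the proof of Proposition 3, taking real and imaginary parts in case (b).

Give $c$ the weight $1$ and $x_{ij}$ the weight $\mu_i-j\mu_{i-1}$. These weights are positive integers, and we let $\Delta$ be their diagonal matrix. Let $Kx$ and $g_1,\dots,g_{r-1}$ be the drift and control fields of $\Sigma_r(0)$. The single-input system has

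$$F=K-\kappa\Delta,\qquad g=g_1+\dots+g_{r-1}.$$

The matrix $K$ is nilpotent and involves only the coefficients of $P_1$, all of which have weight $1$. Hence it commutes with $\Delta$, and $F$ is Hurwitz for $\kappa=1$. Directly from (3),

$$[Kx,g_i]=0,\qquad[\Delta x,g_i]=\mu_ig_i.$$

Thus $\operatorname{ad}_f^{2j}g=\sum_i(\kappa^2\mu_i^2)^jg_i$. The numbers $\kappa^2\mu_i^2$ are real and distinct, so a Vandermonde argument puts each $g_i$ in $V$. Applying $\operatorname{ad}_f$ puts $\kappa g_i$ in $V$ as well.

Let $(\Phi,A,b)$ be a Koopman transformation. Write $A=A_s+A_0$ for the decomposition into commuting semisimple and nilpotent parts. We will construct a $C^1$ map $\hat\Phi$ into $\mathbb R^N$, near the origin, such that

$$\nabla\hat\Phi(0)=\nabla\Phi(0),\qquad\nabla\hat\Phi\cdot Kx=A_0\hat\Phi,\qquad\nabla\hat\Phi\cdot g_i\text{ is constant for each }i.\tag{6}$$

Restricted to real states near the origin, $\hat\Phi$ is then an injective linear model of $\Sigma_r(0)$. Theorem 1 gives $N>3^r$.

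*(a)* Let $\hat\Phi=\sum_{w\ge0}\Phi_w$ be the Taylor series of $\Phi$, grouped into polynomials of weighted degree $w$. The operator $\partial_K:\psi\mapsto\nabla\psi\cdot Kx$ preserves each weighted degree and is nilpotent there. The identity $\nabla\Phi\cdot f=A\Phi$ gives

$$\partial_K\Phi_w=(A+wI)\Phi_w.$$

Consequently, $\Phi_w$ takes values in the generalized eigenspace of $A$ for $-w$. Only finitely many $\Phi_w$ are nonzero, so $\hat\Phi$ is a polynomial, and $\partial_K\hat\Phi=A_0\hat\Phi$. By Proposition 1, each $\nabla\Phi\cdot g_i$ is constant, and this passes to Taylor series. This proves (6).

*(b)* The rotations $R_t=e^{-\kappa t\Delta}$ have period $2\pi$ and commute with $F$. Let $\Pi_0$ be the real spectral projection of $A$ for its eigenvalues in $\sqrt{-1}\,\mathbb Z$. On a small ball, define

$$\hat\Phi(x)=\frac1{2\pi}\int_0^{2\pi}e^{-tA_s}\,\Pi_0\Phi(R_tx)\,dt.$$

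The integrand is periodic, so $\hat\Phi(R_tx)=e^{tA_s}\hat\Phi(x)$. We also have $\nabla\hat\Phi\cdot f=A\hat\Phi$. Subtracting the derivative of the first identity at $t=0$ gives $\nabla\hat\Phi\cdot Kx=A_0\hat\Phi$.

Next, $R_t$ carries $g_i$ to $e^{-\kappa\mu_it}g_i\in V$. By Proposition 1, $\nabla\hat\Phi\cdot g_i$ is constant. Finally, $J=\nabla\Phi(0)$ satisfies $JF=AJ$. Hence $\Pi_0J=J$ and $JR_t=e^{tA_s}J$, which gives $\nabla\hat\Phi(0)=J$. ∎

We turn to the upper bound. Its main step says that, under the constraints imposed by commuting affine fields, nothing raises degrees substantially faster than composing cubics.

**Lemma 1 (Degree growth).** *Let $I\subseteq\{1,\dots,n\}$, and consider variables $\tau_0$ and $\tau_i$, $i\in I$. For $1\le k\le n$, let $\varphi_k$ be a complex polynomial in the variables of index less than $k$. Put $y_k=\tau_k+\varphi_k$ if $k\in I$, and $y_k=\varphi_k$ otherwise. Suppose that each space $E_k=\operatorname{span}_{\mathbb C}\{1,y_1,\dots,y_k\}$ is invariant under $\partial/\partial\tau_i$ for all $i\in I$, and under an operator*

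$$\mathcal D=\frac{\partial}{\partial\tau_0}+\sum_{i,j\in I,\ j<i}\nu_{ij}\,\tau_j\frac{\partial}{\partial\tau_i},\qquad\nu_{ij}\in\mathbb C.$$

*Substitute $\tau_0=s$ and, successively, $\tau_i=-\varphi_i$ for $i\in I$. Then $\varphi_k$ becomes a polynomial in $s$ of degree at most $8\cdot3^{k/3}$.*

*Proof.* Fix $k$, and list the variables of index at most $k$ in order as $t_0,t_1,\dots,t_p$. For $1\le i\le p$, one of the $y$'s in $E_k$ has the form $t_i+\psi_i(t_0,\dots,t_{i-1})$. Assign weights $d_i$ to the variables recursively by

$$d_0=1,\qquad d_i=\max\{d_{i-1}+2,\ \operatorname{wdeg}\psi_i\},$$

where $\operatorname{wdeg}$ denotes weighted degree. By induction, the substitution turns $t_i$ into a polynomial of degree at most $d_i$. It therefore suffices to bound the weighted degrees of the elements of $E_k$.

Order monomials by weight, breaking ties lexicographically with $t_0>t_1>\dots>t_p$. Let $\Lambda$ be the set of largest monomials of the nonzero elements of $E_k$. Gaussian elimination gives $|\Lambda|=\dim E_k\le k+1$.

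The set $\Lambda$ is closed under taking divisors. To see this, suppose that $t_i$ divides the largest monomial $q$ of $y\in E_k$. If $i\ge1$, the largest monomial of $\partial y/\partial t_i$ is $q/t_i$. If $i=0$, the largest monomial of $\mathcal Dy$ is $q/t_0$, because $\partial/\partial t_0$ lowers weights by one and the other terms of $\mathcal D$ lower them by at least two.

Let $n_i$ count the monomials in $\Lambda$ whose variable of largest index is $t_i$, and put $k_i=n_0+\dots+n_i$. Then

$$i\le k_i\le k.\tag{7}$$

The upper bound holds because $1\in\Lambda$. The lower bound holds because $1,t_1+\psi_1,\dots,t_i+\psi_i$ are independent elements of $E_k$ that involve only $t_0,\dots,t_i$.

Consider a monomial counted by $n_i$, of ordinary degree $a$. It has at least $a$ divisors containing $t_i$, all of which are also counted by $n_i$. Thus $a\le n_i$, and the monomial has weight at most $n_id_i$.

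Let $H_i$ be the maximum of $d_i$ and the weights of the monomials in $\Lambda$ that involve only $t_0,\dots,t_i$. We have $d_i\le H_{i-1}+2$. This is clear if $d_i=d_{i-1}+2$. Otherwise $d_i=\operatorname{wdeg}\psi_i$, and by the tie-breaking rule the largest monomial of $t_i+\psi_i$ has weight $d_i$ and involves only earlier variables.

Since $\max\{1,a\}\le3^{a/3}$ for every integer $a\ge0$, it follows that

$$H_0\le3^{n_0/3},\qquad H_i\le3^{n_i/3}(H_{i-1}+2).$$

Dividing by $3^{k_i/3}$ and using (7), we obtain

$$3^{-k_i/3}H_i\le3^{-k_{i-1}/3}H_{i-1}+2\cdot3^{-(i-1)/3}.$$

Summing over $i$ gives

$$3^{-k_p/3}H_p\le1+\frac{2}{1-3^{-1/3}}<8.$$

Since $k_p\le k$, every element of $E_k$ has weighted degree at most $8\cdot3^{k/3}$. ∎

**Theorem 3 (Sufficiency and upper bound).** *For a bilinear system with $n$ states, any number of inputs, and Hurwitz $F$, the following are equivalent.*

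*(i) The system is Koopman linearizable.*

*(ii) Conditions (C1) and (C2) hold.*

*(iii) There is a polynomial Koopman transformation on all of $\mathbb R^n$, with a polynomial left inverse, of dimension $N\le28\cdot3^{n/3}$.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Proposition 1. Assume (ii).

*Step 1: a triangular basis.* Write $F=S+K$, with commuting real semisimple and nilpotent parts. On affine fields,

$$[Xx,\,h+Gx]=Xh+(XG-GX)x.$$

Bracketing with $Sx$ and with $Kx$ therefore gives the semisimple and nilpotent parts of $\operatorname{ad}_f$ on that space. Both are polynomials in $\operatorname{ad}_f$, so they preserve $V$. Proposition 2 thus applies to $X=S$ and $X=K$.

Choose a real $S$-invariant complement $W$ of $C$, and complexify. Choose an eigenbasis $e_1,\dots,e_n$ of $S$, with eigenvalues $\lambda_k$, such that:

- the vectors $e_i$ with $i$ in some set $I$ span $C$, and the others span $W$;
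- $0>\operatorname{Re}\lambda_1\ge\dots\ge\operatorname{Re}\lambda_n$;
- $K$ is strictly lower triangular.

For the last property, work within each eigenspace. First list vectors of $W$ that triangularize the map induced by $K$ modulo $C$, and then vectors of $C$ that triangularize $K$ there.

Write $v_\tau(x)=\tau+M_\tau x$. Proposition 2 gives $SM_{e_i}-M_{e_i}S=\lambda_iM_{e_i}$. So $M_{e_i}$ maps the $\lambda$-eigenspace of $S$ into the $(\lambda+\lambda_i)$-eigenspace. Every $M_\tau$ is therefore strictly lower triangular, and

$$\tau*x=e^{M_\tau}x+\sum_{j\ge0}\frac{M_\tau^j\tau}{(j+1)!}$$

is a polynomial in $(\tau,x)$ with linear part $\tau+x$.

By (2) with $X=S$, the eigenvalues attached to the factors of any monomial in $(\tau*x)_k$ add up to $\lambda_k$. All of them have negative real part. Hence

$$(\tau*x)_k=\tau_k+x_k+\text{a polynomial in the }\tau_j,x_j\text{ with }j<k,\tag{8}$$

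where $\tau_k=0$ for $k\notin I$.

*Step 2: straightening the control fields.* By (8), the equations $(\tau*x)_i=0$, $i\in I$, have a unique solution $\tau=\sigma(x)$, which is polynomial in $x$. These equations say that $\tau*x\in W$, so by uniqueness $\sigma(x)$ is real for real $x$. Define

$$\Theta(x)=\big(\sigma(x)*x\big)-\sigma(x)\in W\oplus C.$$

This map has the polynomial inverse $w+\tau\mapsto\tau*w$. Uniqueness of $\sigma$, the group law and (2) give

$$\Theta(\tau*x)=\Theta(x)+\tau,\qquad\Theta(e^{tS}x)=e^{tS}\Theta(x).\tag{9}$$

*Step 3: the lifting.* Assign to each $x\in\mathbb R^n$ the vector polynomial

$$\Gamma_x(s)=\Theta(e^{sK}x).$$

By (2) and (9),

$$\Gamma_{e^{tF}x}(s)=e^{tS}\Gamma_x(s+t),\qquad\Gamma_{\tau*x}(s)=\Gamma_x(s)+e^{sK}\tau.$$

Since $g_i=v_{h_i}$, differentiation shows that along every trajectory

$$\dot\Gamma=S\Gamma+\Gamma'+\sum_{i=1}^mu_i\,e^{sK}h_i.\tag{10}$$

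Let $Z$ be the real span of all the $\Gamma_x$. It is finite-dimensional, so it contains their derivatives with respect to $x$. Thus $Z$ is invariant under $\Gamma\mapsto S\Gamma+\Gamma'$ and contains each $e^{sK}h_i$. Equation (10) makes $x\mapsto\Gamma_x\in Z$ a polynomial linear model. It has the polynomial left inverse $\Gamma\mapsto\Theta^{-1}(\Gamma(0))$.

*Step 4: its dimension.* Fix $x$, introduce a further scalar variable $\tau_0$, and set $y=\tau*(e^{\tau_0K}x)$. By (8), the coordinates $y_k$ have the form required in Lemma 1. The group law and (2) with $X=K$ give

$$\frac{\partial y}{\partial\tau_i}=e_i+M_{e_i}y\quad(i\in I),\qquad\frac{\partial y}{\partial\tau_0}+\sum_{i\in I}(K\tau)_i\frac{\partial y}{\partial\tau_i}=Ky.$$

The matrices $M_{e_i}$ and $K$ are strictly lower triangular, so the invariance hypotheses of the lemma hold.

The substitution in the lemma is $\tau=\sigma(e^{sK}x)$. It turns $\varphi_k$ into the $k$-th coordinate of $\Gamma_x(s)$, both for $k\in I$ and for $k\notin I$. That coordinate therefore has degree at most $8\cdot3^{k/3}$, for every $x$. Counting coefficients in the complexification of $Z$ gives

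$$\dim Z\le\sum_{k=1}^n\big(1+8\cdot3^{k/3}\big)\le n+\frac{8\cdot3^{n/3}}{1-3^{-1/3}}\le28\cdot3^{n/3}.\qquad∎$$

## IV. Linear versus bilinear Koopman models

The preceding results answer Problem 1, up to a constant factor, for Hurwitz drift and smooth liftings. For each Koopman linearizable bilinear system with $n$ states and Hurwitz drift, take the least dimension of a $C^\infty$ Koopman transformation near the origin. Let $N^*(n)$ be the supremum of these numbers.

**Corollary 1 (Worst-case dimension).** *For every $n\ge1$,*

$$\tfrac13\cdot3^{n/3}<N^*(n)\le28\cdot3^{n/3}.$$

*The lower bound already holds among single-input systems.*

*Proof.* The upper bound is Theorem 3. For $n\le6$, the lower bound follows from $N\ge n$. For $n\ge7$, take the system of Theorem 2(a) with $r=\lfloor(n-1)/3\rfloor\ge n/3-1$. Append at most two decoupled states obeying $\dot x_j=-x_j$. The enlarged system is Koopman linearizable, and each of its liftings restricts to a lifting of the original system. ∎

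The upper bound extends to nonlinear systems that have an exact bilinear model.

**Corollary 2 (Conversion of models).** *Let (1) be Koopman linearizable. Suppose that near the origin a $C^\infty$ embedding $\Psi$, with $\Psi(0)=0$, carries its trajectories to those of a bilinear system on $\mathbb R^d$ with Hurwitz drift and the same inputs. Then (1) has a $C^\infty$ Koopman transformation near the origin of dimension at most $28\cdot3^{d/3}$. The dependence on $d$ is optimal up to a constant factor.*

*Proof.* Let $U$ be a neighborhood of the origin on which both $\Psi$ and a Koopman transformation are defined, and let $Y=\operatorname{span}\Psi(U)$. The bilinear fields are tangent to $\Psi(U)$, which contains $0$. They therefore restrict to affine fields on $Y$, and the restricted drift is Hurwitz.

An affine field on $Y$ that vanishes on $\Psi(U)$ is zero. Since $\Psi$ relates the iterated brackets of the two systems, (C1) and (C2) pass from (1) to the bilinear system on $Y$. Composing $\Psi$ with the lifting of Theorem 3 proves the bound. Optimality follows from Corollary 1, with $\Psi$ the identity. ∎

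In Theorems 1 and 2(a), the drift matrix has just one nontrivial Jordan block, of size four. Some such block is necessary for any lifting to be needed.

**Proposition 4 (Diagonalizable drift).** *Let $f(x)=Fx$, with $F$ diagonalizable over $\mathbb C$, and let the $g_i$ be smooth. If (C1) and (C2) hold, then (1) has a $C^\infty$ Koopman transformation near the origin with $N=n$.*

*Proof.* Choose an $F$-invariant complement $W$ of $C$. The map $w+\tau\mapsto\tau*w$ has the identity as its derivative at the origin, so it has a local inverse $\Theta$. The group law gives $\Theta(\tau*x)=\Theta(x)+\tau$, and (2) gives $\Theta(e^{tF}x)=e^{tF}\Theta(x)$. Hence $z=\Theta(x)$ satisfies $\dot z=Fz+\sum_ig_i(0)u_i$. ∎

## V. Examples

**Example 1.** After renaming coordinates, $\Sigma_2(0)$ is the seven-state system

$$\dot c=0,\qquad\begin{aligned}\dot p_2&=3c,&\dot p_1&=2p_2,&\dot p_0&=p_1-u,\\ \dot q_2&=3cu,&\dot q_1&=2q_2u,&\dot q_0&=q_1u.\end{aligned}$$

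Its two vector fields commute, and the control field never vanishes. The sufficiency theorem of [2] linearizes it on the $p_0$-axis. Proposition 3 linearizes it on all of $\mathbb R^7$, and Theorem 1 shows that at least ten observables are needed. For $r=20$, the same construction has $61$ states and needs more than $3^{20}>3\cdot10^9$ observables.

**Example 2.** Consider

$$\dot x_1=-x_1+(1+x_2)u,\qquad\dot x_2=-x_2.$$

Here $V$ is spanned by $(1,0)^\top$ and $(x_2,0)^\top$. These fields commute and span a distribution of constant rank one, so both conditions of [2] hold. The second field violates (C1), so the system is not Koopman linearizable. Thus (C1) cannot be weakened to constant rank in Theorem 3 or Proposition 4.

**Example 3.** Consider

$$\dot x_1=x_2+(1+x_1)u,\qquad\dot x_2=x_2u.$$

The drift is linear, $[f,g]=0$ and $g(0)\ne0$, so (C1) and (C2) hold. Suppose that $(\Phi,A,b)$ is a Koopman transformation near the origin. Then $A\Phi(0)=0$, $Ab=0$ and $b=\partial_{x_1}\Phi(0)$.

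The curve $x(t)=(0,1/t)$ is a trajectory with input $u=-1/t$. For large $t$, the class of $\Phi(x(t))-\Phi(0)$ modulo $b$ solves an autonomous linear equation and tends to zero. It must therefore decay exponentially. But $\partial_{x_2}\Phi(0)$ is independent of $b$, so this class has exact order $1/t$. This is a contradiction, and the system is not Koopman linearizable. The spectral hypotheses of Theorem 3 and Proposition 4 therefore cannot simply be dropped.

## VI. Discussions and conclusion

For bilinear systems with Hurwitz drift, the results of [2] can be improved to a necessary and sufficient condition, with a linearization on the whole state space. They cannot be improved to guarantee a small smooth lifting, since the worst case has exact order $3^{n/3}$. Without the Hurwitz assumption, a lower bound of the same order holds for all continuous injective liftings, and the strengthened bracket conditions are no longer sufficient.

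These results bear on the choice of model class in Koopman learning. An exact linear model may exist and still be exponentially larger than an exact bilinear one. Theorem 1 allows any continuous injective encoder and places no restriction on the decoder, so richer dictionaries or neural networks do not avoid it.

Three questions remain open. Our upper bound does not cover bilinear systems whose drift is neither Hurwitz nor diagonalizable. Our Hurwitz lower bound uses Taylor expansions of high order and widely separated eigenvalues, and we do not claim it for liftings of fixed finite smoothness. Finally, for a single input and $C^2$ liftings we obtain growth of order $3^{n/6}$, and we do not know whether this exponent is optimal.
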